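\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,mathtools,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\I{\mathcal{I}_N}
\renewcommand\P{\mathcal{P}_N}
\newcommand\s{\sigma}
\newcommand\dM{d_{\max}}
\newcommand\dm{d_{\min}}
\newcommand\Jsw{J^{\mathrm{sw}}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{An optimality criterion and an error bound independent of the number of resources for periodic resource allocation: application to microalgal production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $N$ activities with stable scalar affine dynamics, among which $N$ resources are permuted at the end of each period.
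Bernard, Lu and Salomon gave a condition under which a permutation obtained by sorting maximizes the mean benefit.
Their condition forces the largest one-period contraction factor $\dM$ to be at most $1/(N-1)$, and they asked for a criterion that does not depend on $N$.
We prove that a permutation is optimal, even among time-varying strategies, if its periodic state has distinct entries and the extreme slopes $\kappa_\pm$ of its adjoint state against its state satisfy $\dM^2\kappa_+\leq\kappa_-$.
The earlier condition implies this one, and the factor $\dM^2$ cannot be lowered.
For arbitrary rational data, we then construct a permutation whose loss, after normalization, is at most $60+18\ln\frac1{1-\dM}$ for every $N$.
The running time is polynomial in the input length and in $1/(1-\dM)$, whereas reaching a loss $N^{-\varepsilon}$ is NP-hard.
In a microalgal raceway with long enough laps, the sorted permutation is shown to be optimal for every $N$ if a critical light intensity lies outside the range present in the pond.
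If this intensity lies strictly inside the range, the sorted permutation loses an amount of order $N$ for large $N$.
\end{abstract}

\paragraph{Keywords:}
Resource Allocation, Periodic Control, Switched Systems, Permutation, Dissipativity, Linear Programming, Microalgae Production.

\section{Introduction}

Many processes share a fixed set of resources among activities whose efficiency depends on the resources they received earlier.
Microalgae cultivated in a raceway pond are an example.
The light available to a cell is determined by its depth, strong light inhibits the cell for some time~\cite{Han}, and a paddle wheel rearranges the depths once per lap.
Describing this device by a permutation of $N$ layers~\cite{BLS0} leads to a nonlinear assignment problem, in which $N$ has to be large for the description to be accurate.

A general form of this problem was studied by Bernard, Lu and Salomon~\cite{BLS}.
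It consists in maximizing
\[
J(P)=\langle u,(\I-PD)^{-1}Pv\rangle
\]
over permutation matrices, where $D$ is diagonal with entries in $(0,1)$.
They approximate $J$ by $\langle u,Pv\rangle$, whose maximizer $P_+$ is found by sorting.
Their main result~\cite[Theorem 3]{BLS} is a sufficient condition, for positive $u$ and $v$, under which $P_+$ also maximizes $J$.
To our knowledge it is still the best general result on this problem.
It requires the largest entry $\dM$ of $D$ to be at most $1/(N-1)$ (see Remark~\ref{rem:old}).
Two questions are left open in~\cite{BLS}: to find a criterion that does not depend on $N$, and to find an approximation suited to short periods, for which $\dM$ is close to $1$.

We address both questions and obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a criterion in which $N$ does not appear.
It needs no sign assumption, applies to any permutation whose periodic state has distinct entries, and certifies optimality among all time-varying strategies.
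By Theorem~\ref{thm:compare}, it contains the criterion of~\cite{BLS} and its constant is optimal for every value of $\dM$.
\item Theorem~\ref{thm:lp} needs no criterion at all.
By linear programming and rounding, it provides a permutation whose loss is bounded independently of $N$ for normalized data.
The bound grows only logarithmically as $\dM\to1$.
Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves a loss $N^{-\varepsilon}$ (Theorem~\ref{thm:hard}).
\item For a raceway with long enough laps, Theorem~\ref{thm:algae} decides whether $P_+$ is optimal for large $N$, except in two boundary cases.
For one of the test cases of~\cite{BLS}, where this optimality was expected from computations with $N\leq11$, the loss of $P_+$ turns out to be of order $N$.
\end{itemize}

Several of our tools are classical.
Optimality is certified by a storage function, as in the theory of dissipative systems~\cite{Willems} and in economic model predictive control~\cite{AAR}.
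Our linear program is of the type used for weakly coupled Markov decision processes; see~\cite{ZHW,HZXCW} for recent bounds.
These works concern feedback policies under a fixed number of budget constraints, while we must produce a single permutation.
Estimates of Shapley--Folkman type~\cite{AE,UB} bound a duality gap in proportion to the number of coupling constraints, which is unbounded here.
We remove this dependence by combining iterated rounding~\cite{BF,KK}, dyadic matching~\cite{AKT} and Minty's parametrization of a monotone graph~\cite{Minty} with an identity showing that the loss is quadratic in the matching errors.
The ordering of scalar affine maps is also studied in~\cite{KMS}, for a different objective, namely the final value of their composition.

Section~\ref{sec:model} contains the general theory.
The criterion is proved in Subsection~\ref{sec:criterion} and the error bound in Subsection~\ref{sec:lp}.
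The raceway is treated in Section~\ref{sec:algae}, and Section~\ref{sec:conclusion} lists some remaining questions.
Two constructions are deferred to the appendices.

\textbf{Notation. }
Throughout, $N\geq2$.
We write $\P$ for the set of $N\times N$ permutation matrices and $\I$ for the identity.
A matrix $P\in\P$ and its permutation $\s$ are related by $(PW)_{\s(n)}=W_n$.
For a vector $W$, we set $\osc(W):=\max_nW_n-\min_nW_n$.

\section{Description of the control problem and optimization}\label{sec:model}

\subsection{Periodic regime and objective function}

Let $u,v\in\R^N$ and $D=\mathrm{diag}(d_1,\ldots,d_N)$ with $0<d_n<1$.
Let $\dm$ and $\dM$ be the extreme values of $d_n$.
An activity that starts a period in state $y$ with the resource $n$ yields the benefit $u_ny$ and ends the period in state
\[
f_n(y):=d_ny+v_n .
\]
We index the activities by the resource they currently hold.
If $P_k\in\P$ is applied after period $k$, then
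\begin{equation}\label{eq:dyn}
y^{k+1}=P_k(Dy^k+v).
\end{equation}
For a constant control $P_k=P$, the sequence $y^k$ converges to the \emph{state} $x^P$ of $P$.
We also use the \emph{adjoint state} $p^P$:
\[
x^P:=(\I-PD)^{-1}Pv,\qquad p^P:=(\I-DP^\top)^{-1}u .
\]
We drop the superscript when $P$ is clear.
With $g_n(p):=d_np+u_n$, these vectors are characterized by
\begin{equation}\label{eq:xp}
x_{\s(n)}=f_n(x_n),\qquad p_n=g_n(p_{\s(n)}).
\end{equation}
The objective is $J(P)=\langle u,x^P\rangle$.
We set
\[
J^*:=\max_{P\in\P}J(P),\qquad
\Jsw:=\sup_{y^0,\,(P_k)}\ \limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\langle u,y^k\rangle ,
\]
so that $J^*\leq\Jsw$.
We denote by $P_+$ a matrix such that $P_+v$ is ordered like $u$, and by $P_-$ one such that $P_-v$ is ordered like $-u$.

The fixed points of $f_n$ and $g_n$, and the natural scale of the problem, are
\[
\bar x_n:=\frac{v_n}{1-d_n},\qquad \bar p_n:=\frac{u_n}{1-d_n},\qquad \Omega:=\osc(\bar x)\osc(\bar p).
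\]
The interval $[\min_n\bar x_n,\max_n\bar x_n]$ is invariant under every $f_n$, so it contains the entries of every $x^P$.
The same holds for $\bar p$, $g_n$ and $p^P$.

\subsection{Some technical lemmas}

Given a continuous function $\psi:\R\to\R$, called a storage function, define
\begin{equation}\label{eq:H}
H_n(y):=u_ny+\psi(f_n(y))-\psi(y).
\end{equation}

\begin{lemma}\label{lem:storage}
We have $J(Q)=\sum_nH_n(x^Q_n)$ for all $Q\in\P$, and $\Jsw\leq\sum_n\sup_\R H_n$.
\end{lemma}

\begin{proof}
Along~\eqref{eq:dyn}, the numbers $f_n(y_n^k)$ are the entries of $y^{k+1}$ in some order.
Hence
\[
\sum_nH_n(y^k_n)=\langle u,y^k\rangle+\sum_n\psi(y_n^{k+1})-\sum_n\psi(y_n^k).
\]
The first claim is the case $y^k=x^Q$.
The second follows by averaging over $k$, since $(y^k)$ is bounded.
\end{proof}

The effect of a transposition can be computed exactly.

\begin{lemma}\label{lem:swap}
Let $P\in\P$ have state $x$ and adjoint state $p$, and let $Q$ be obtained by exchanging the rows $i\neq j$ of $P$.
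There is $\Delta$ with $0<\Delta\leq2/(1-\dM)$ such that
\[
J(Q)-J(P)=-\frac{(x_i-x_j)(p_i-p_j)}{\Delta}.
\]
Moreover, $\|x^Q-x\|_1+\|p^Q-p\|_1\leq 2(\osc(\bar x)+\osc(\bar p))/(1-\dM)$.
\end{lemma}

\begin{proof}
Let $a$ be the difference of the $i$-th and $j$-th basis vectors.
Then $Q=(\I-aa^\top)P$ and $P=(\I-aa^\top)Q$, so that
\[
(\I-PD)(x^Q-x)=x^Q-P(Dx^Q+v)=\langle a,x^Q\rangle a .
\]
With $b:=(\I-PD)^{-1}a$, this reads $x^Q-x=\langle a,x^Q\rangle b$.
Set $\Delta:=\langle a,b\rangle-1$.
Taking scalar products with $u$ and with $a$ gives
\[
J(Q)-J(P)=\langle a,x^Q\rangle\langle a,p\rangle,\qquad \Delta\langle a,x^Q\rangle=-\langle a,x\rangle .
\]
Since $PDb=b-a$ and $\|a\|_2^2=2$, we have $2\Delta=\|b\|_2^2-\|PDb\|_2^2>0$.
Also $\Delta\leq\|a\|_2\|b\|_2\leq2/(1-\dM)$.
The last claim follows from
\[
(\I-QD)(x^Q-x)=-\langle a,x\rangle a,\qquad
(\I-DQ^\top)(p^Q-p)=-\langle a,p\rangle DP^\top a. \qedhere
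\]
\end{proof}

\subsection{Exact solutions of the optimization problem}\label{sec:criterion}

When the entries of $x=x^P$ are distinct, define with $p=p^P$
\[
\kappa_-:=\min_{i\neq j}\frac{p_i-p_j}{x_i-x_j},\qquad
\kappa_+:=\max_{i\neq j}\frac{p_i-p_j}{x_i-x_j}.
\]
Both are attained at pairs that are consecutive in the ordering of $x$, because every other slope is an average of such slopes.
Our first main result is the following.

\begin{theorem}\label{thm:main}
Let $P\in\P$ have state $x$ and adjoint state $p$.
\begin{enumerate}
\item[(i)] If $J(P)=J^*$, then $(x_i-x_j)(p_i-p_j)\geq0$ for all $i,j$.
\item[(ii)] Assume that the entries of $x$ are distinct and that
\begin{equation}\label{eq:crit}
\dM^2\,\kappa_+\leq\kappa_- .
\end{equation}
Then $J(P)=J^*=\Jsw$, and for all $Q\in\P$,
\[
J(P)-J(Q)\geq\tfrac12(\kappa_--\dM^2\kappa_+)\,\|x^Q-x\|_2^2 .
\]
If~\eqref{eq:crit} is strict, $P$ is the only maximizer of $J$.
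\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Lemma~\ref{lem:swap}.
For (ii), note that~\eqref{eq:crit} gives $\kappa_-\geq\dM^2\kappa_-$, hence $\kappa_-\geq0$.
Let $\psi'$ be the continuous piecewise affine function that interpolates the points $(x_n,p_n)$, extended to $\R$ with slope $\kappa_-$, and let $\psi$ be a primitive of it.
By~\eqref{eq:xp},
\[
H_n'(x_n)=u_n+d_np_{\s(n)}-p_n=0 .
\]
The function $H_n'$ is continuous and piecewise affine, and outside a finite set
\[
H_n''(y)=d_n^2\psi''(f_n(y))-\psi''(y)\leq\dM^2\kappa_+-\kappa_- .
\]
Therefore $H_n(y)\leq H_n(x_n)-\frac12(\kappa_--\dM^2\kappa_+)(y-x_n)^2$ for all $y\in\R$.
Lemma~\ref{lem:storage} now gives $\Jsw\leq J(P)$ and the stated inequality.
Finally, $x^Q=x$ implies $QP^{-1}x=x$, and so $Q=P$ since the entries of $x$ are distinct.
\end{proof}

The minimization of $J$ is covered by replacing $u$ with $-u$.
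For the identity, the necessary condition is also sufficient.

\begin{corollary}\label{cor:id}
We have $J(\I)=J^*$ if and only if $(\bar x_i-\bar x_j)(\bar p_i-\bar p_j)\geq0$ for all $i,j$.
In that case $J(\I)=\Jsw$.
\end{corollary}

\begin{proof}
The state and adjoint state of $\I$ are $\bar x$ and $\bar p$, which gives necessity.
Conversely, the condition places the points $(\bar x_n,\bar p_n)$ on the graph of a nondecreasing function with its jumps filled in.
Let $\psi$ be a primitive of this function.
Then $\chi_n(y):=\psi(y)-\bar p_ny$ is convex and minimal at $\bar x_n$.
As $f_n(y)$ lies between $y$ and $\bar x_n$, we get $H_n(y)-H_n(\bar x_n)=\chi_n(f_n(y))-\chi_n(y)\leq0$.
Lemma~\ref{lem:storage} concludes the proof.
\end{proof}

We now compare~\eqref{eq:crit} with the criterion of~\cite{BLS}.
There $u$ and $v$ are positive and $u_1\leq\cdots\leq u_N$.
Let $w_1\leq\cdots\leq w_N$ be the sorted entries of $v$, and set
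\begin{gather*}
s_1:=\min_n\ \min_{i\neq n,\,j\neq n}|u_n-u_i|\,|w_n-w_j|,\\
F_m^+:=\sum_{n=N-m+1}^Nu_nw_n,\qquad F_m^-:=\sum_{n=1}^mu_nw_{m+1-n}\qquad(m\leq N),
\end{gather*}
with $F_m^\pm:=F_N^\pm$ for $m>N$.
The hypothesis of~\cite[Theorem 3]{BLS} is a family of inequalities $\phi(m_1)\leq1$, $m_1\geq2$.
The first of them presupposes $s_1>0$ and reads
\begin{equation}\label{eq:old}
\sum_{l\geq1}\big(\dM^lF^+_{2l+2}-\dm^lF^-_{2l+2}\big)\leq s_1 .
\end{equation}

\begin{theorem}\label{thm:compare}
\begin{enumerate}
\item[(i)] Assume that $u,v$ are positive, $s_1>0$ and~\eqref{eq:old} holds.
Then $P_+$ satisfies the hypotheses of Theorem~\ref{thm:main}(ii) with strict inequality.
So does $P_-$ when $u$ is replaced with $-u$.
\item[(ii)] Let $0<d<1$ and $0<\rho<d^2$.
There exist $N$ and positive vectors $u,v$, each with distinct entries, such that for $D=d\,\I$ the matrix $P_+$ has $\kappa_-=\rho$, $\kappa_+=1$ and $J(P_+)<J^*$.
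\end{enumerate}
\end{theorem}

\begin{proof}
Item (ii) is proved in Appendix~\ref{app:sharp}.
For (i), let $2\leq m\leq N$ and $R:=\sum_{n=2}^{m-1}u_nw_n\geq0$.
Monotonicity and the rearrangement inequality give
\[
F_m^+\geq u_1w_1+u_Nw_N+R,\qquad F_m^-\leq u_1w_N+u_Nw_1+R .
\]
Hence, for $a\geq b\geq0$,
\[
aF_m^+-bF_m^-\geq(u_N-u_1)(aw_N-bw_1)+(a-b)\big(R+u_1(w_1+w_N)\big),
\]
and the last term is nonnegative.
Thus~\eqref{eq:old} implies
\begin{equation}\label{eq:eps}
\osc(u)\,\epsilon\leq s_1,\qquad\text{where }\ \epsilon:=\sum_{l\geq1}(\dM^lw_N-\dm^lw_1)>0 .
\end{equation}
Let $\delta:=\min_n(w_{n+1}-w_n)$ and let $P\in\P$ be arbitrary.
The entries of
\[
x-Pv=\sum_{l\geq1}(PD)^lPv
\]
lie in the interval $[\sum_{l\geq1}\dm^lw_1,\sum_{l\geq1}\dM^lw_N]$, whose length is $\epsilon$.
In the same way,
\[
\dM\osc(x)\leq\dM\sum_{l\geq0}(\dM^lw_N-\dm^lw_1)\leq\epsilon .
\]

Suppose $N\geq3$.
The smallest gap of $w$ has an endpoint $n$ with $1<n<N$, and $\min_{i\neq n}|u_n-u_i|\leq\osc(u)/2$ for this $n$.
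So $s_1\leq\delta\osc(u)/2$, and~\eqref{eq:eps} yields $\delta\geq2\epsilon$.
It follows that $x$ is strictly ordered like $Pv$, with consecutive gaps at least $\delta-\epsilon\geq\epsilon$.
These gaps therefore lie in $[\dM\osc(x),\osc(x))$.
Condition~\eqref{eq:old} is symmetric in $u$ and $w$, and $p=\sum_{l\geq0}(DP^\top)^lu$.
The same argument thus shows that $p$ is strictly ordered like $u$, with consecutive gaps in $[\dM\osc(p),\osc(p))$.
For $P=P_+$ the two orders agree, and we obtain
\[
\kappa_->\dM\frac{\osc(p)}{\osc(x)}>\dM^2\kappa_+ .
\]

Suppose $N=2$.
Then~\eqref{eq:eps} gives $\delta\geq\epsilon$.
Let $i$ satisfy $(Pv)_i=w_1$.
Since $(PD)^2$ is diagonal, the term $l=2$ of $(x-Pv)_i$ is at most $\dM^2w_1<\dM^2w_2$.
So $(x-Pv)_i$ is strictly below the upper end of the interval above, and $x$ is again strictly ordered like $Pv$.
Likewise $p$ is strictly ordered like $u$.
For $P_+$ we get $\kappa_-=\kappa_+>0$, which suffices.

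In both cases the argument for $P_-$ is the same, with $-p$ in place of $p$.
\end{proof}

\begin{remark}\label{rem:old}
We have $s_1\leq\osc(u)\osc(v)/(N-1)$ and $\epsilon\geq\dM\osc(v)$.
By~\eqref{eq:eps}, the criterion of~\cite{BLS} therefore forces $\dM\leq1/(N-1)$.
For $u_n=n$, $v_n=N+1-n$ and $D=d\,\I$, it forces $d\leq(N-1)^{-2}$.
In this example $P_+$ has $x_n=p_n=(n+d(N+1-n))/(1-d^2)$, so~\eqref{eq:crit} holds for all $N$ and all $d<1$.
\end{remark}

\subsection{Approximate solutions for arbitrary data}\label{sec:lp}

When~\eqref{eq:crit} fails, $P_+$ can lose an amount of order $N\Omega$, as we shall see in Section~\ref{sec:algae}.
Our second main result shows that another linear problem always gives a bounded loss.

\begin{theorem}\label{thm:lp}
For all $u,v$ and $D$, the construction below yields $\widehat P\in\P$ such that
\[
\Jsw-J(\widehat P)\leq\Big(60+18\ln\frac1{1-\dM}\Big)\,\Omega .
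\]
The same bound therefore holds for $J^*-J(\widehat P)$ and for $\Jsw-J^*$.
For rational data, $\widehat P$ is computed in time polynomial in the input length and in $1/(1-\dM)$.
\end{theorem}

We first normalize the data, keeping $D$ fixed.
Adding $c$ to all $\bar x_n$ translates the trajectories by $c$ and adds $c\sum_nu_n$ to every mean benefit.
Adding $c$ to all $\bar p_n$ adds $c\sum_n(y^k_n-y_n^{k+1}+v_n)$ to $\langle u,y^k\rangle$, hence $c\sum_nv_n$ to every mean benefit.
If $\Omega=0$, we are reduced to $u=0$ or $v=0$, and all strategies have the same value.
Otherwise, by homogeneity, we may assume that $\bar x_n,\bar p_n\in[0,1]$ and $\Omega=1$.
Then $f_n$ and $g_n$ map $[0,1]$ into itself.
In this subsection, let
\[
d:=\dM,\qquad M:=\Big\lceil\frac{9N^4}{(1-d)^2}\Big\rceil,\qquad h:=\frac1M,\qquad G:=\{0,h,\ldots,1\}.
\]
Let $(\theta_y)_{y\in G}$ be the hat functions of piecewise affine interpolation on $G$.
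We consider the linear program
\begin{equation}\label{eq:LP}
\begin{split}
\Lambda:=\max_{\pi\geq0}\ \sum_{n}\sum_{y\in G}\pi_{n,y}u_ny\quad\text{subject to}\quad
&\sum_y\pi_{n,y}=1\quad(1\leq n\leq N),\\
&\sum_n\pi_{n,y'}=\sum_{n,y}\pi_{n,y}\theta_{y'}(f_n(y))\quad(y'\in G).
\end{split}
\end{equation}
It is feasible: for each $n$, take a stationary law of the stochastic matrix $(\theta_{y'}(f_n(y)))_{y,y'}$.
We fix an optimal solution $\pi$.

\begin{lemma}\label{lem:dual}
There are a convex function $\psi:\R\to\R$ with slopes in $[0,1]$ and numbers $\lambda_n$ with sum $\Lambda$ such that $H_n\leq\lambda_n$ on $\R$, and $H_n(y)=\lambda_n$ whenever $\pi_{n,y}>0$.
In particular, $\Jsw\leq\Lambda$.
\end{lemma}

\begin{proof}
Linear programming duality provides numbers $\lambda_n$ with sum $\Lambda$ and a continuous function $\psi_0$ on $[0,1]$, affine on each cell of $G$, such that
\[
u_ny+\psi_0(f_n(y))-\psi_0(y)\leq\lambda_n\qquad(y\in G).
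\]
Define
\[
\psi_0^*(p):=\max_{y\in G}\big(py-\psi_0(y)\big),\qquad
\psi(y):=\max_{p\in[0,1]}\big(py-\psi_0^*(p)\big).
\]
The first maximum is unchanged if taken over $[0,1]$.
From the identity $g_n(p)y=u_ny+pf_n(y)-pv_n$ we therefore get $\psi_0^*(g_n(p))\leq\lambda_n-pv_n+\psi_0^*(p)$.
So for $y\in\R$ and $p\in[0,1]$,
\[
u_ny+pf_n(y)-\psi_0^*(p)\leq\lambda_n+g_n(p)y-\psi_0^*(g_n(p))\leq\lambda_n+\psi(y).
\]
Maximizing over $p$ gives $H_n\leq\lambda_n$, and $\Jsw\leq\Lambda$ by Lemma~\ref{lem:storage}.

The concave function $p\mapsto py-\psi_0^*(p)$ has slopes of the form $y-y'$ with $y'\in G$.
Their signs do not change when $y$ varies in an open cell of $G$, so neither do the maximizers.
Thus $\psi$ is affine on each cell.
The constraints in~\eqref{eq:LP} then give $\sum_{n,y}\pi_{n,y}H_n(y)=\Lambda$, which forces $H_n(y)=\lambda_n$ on the support of $\pi$.
\end{proof}

Next we attach adjoint values to $\pi$.
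Consider the directed graph with vertex set $G^2$ that has an arc of \emph{color} $n$ with tail $(y,p)$ and head $(y',p')$ whenever
\begin{equation}\label{eq:arc}
\pi_{n,y}>0,\qquad|y'-f_n(y)|\leq h,\qquad|p-g_n(p')|\leq h .
\end{equation}
A \emph{unit circulation} is a family of nonnegative arc weights such that each color has total weight $1$ and inflow equals outflow at each vertex.

\begin{lemma}\label{lem:lift}
A unit circulation exists.
If $(y,p)$ is an endpoint of an arc with positive weight in a unit circulation, then
\begin{equation}\label{eq:subgrad}
\psi(\tilde y)-\psi(y)-p(\tilde y-y)\geq-N^{-2}\qquad\text{for all }\tilde y\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Define a Markov chain on the support of $\pi$ as follows.
From $(n,y)$, choose $y'$ with probability $\theta_{y'}(f_n(y))$, and then $n'$ with probability proportional to $\pi_{n',y'}$.
By~\eqref{eq:LP} this is well defined and $\pi/N$ is stationary.
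Let $(n_t,y_t)_{t\geq0}$ be the stationary chain, and set
\[
\Pi_t:=\lim_{k\to\infty}g_{n_t}\circ\cdots\circ g_{n_{t+k}}(0)\in[0,1],\qquad p_t:=h\lfloor\Pi_t/h\rfloor .
\]
Since $\Pi_t=g_{n_t}(\Pi_{t+1})$, both $p_t$ and $g_{n_t}(p_{t+1})$ lie in $(\Pi_t-h,\Pi_t]$.
Hence $N$ times the law of $(n_0,y_0,p_0,y_1,p_1)$ is a unit circulation.

Now let $(y,p)$ be as in the statement.
By flow conservation it starts an infinite path, whose vertices and colors we again denote by $(y_t,p_t)$ and $n_t$.
Set $e_0:=\tilde y-y$, $e_{t+1}:=d_{n_t}e_t$ and
\[
b_t:=\psi(y_t+e_t)-\psi(y_t)-p_te_t .
\]
Then $|e_t|\leq d^t$ and $b_t\to0$.
Lemma~\ref{lem:dual} gives $H_{n_t}(y_t+e_t)\leq H_{n_t}(y_t)$, that is,
\[
\psi(y_t+e_t)-\psi(y_t)\geq u_{n_t}e_t+\psi(f_{n_t}(y_t)+e_{t+1})-\psi(f_{n_t}(y_t)).
\]
The slopes of $\psi$ lie in $[0,1]$, so replacing $f_{n_t}(y_t)$ with $y_{t+1}$ changes the right-hand side by at most $\min(h,|e_{t+1}|)\leq\sqrt{hd^{t+1}}$.
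Using the last condition in~\eqref{eq:arc}, we obtain $b_t\geq b_{t+1}-hd^t-\sqrt{hd^{t+1}}$.
Summing over $t$ gives $b_0\geq-3\sqrt h/(1-d)\geq-N^{-2}$.
\end{proof}

Adding~\eqref{eq:subgrad} for two such vertices gives $(y-\tilde y)(p-\tilde p)\geq-2N^{-2}$.
With $s:=y+p$ and $\tilde s:=\tilde y+\tilde p$, it follows that
\begin{equation}\label{eq:minty}
(y-\tilde y)^2+(p-\tilde p)^2\leq(s-\tilde s)^2+4N^{-2}.
\end{equation}
The single coordinate $s\in[0,2]$ thus controls both $y$ and $p$, and the rounding can be done in one dimension.

\begin{lemma}\label{lem:round}
Given a unit circulation, one can select a permutation $\s$ and, for each color $n$, an arc $(y_n,p_n)\to(y_n',p_n')$ of positive weight, with the following property.
If $s_n:=y_n+p_n$ and $s_n':=y_n'+p_n'$, then the $j$-th largest of the numbers $|s_n'-s_{\s(n)}|$ is at most $8/j$, for $1\leq j\leq N$.
\end{lemma}

\begin{proof}
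Call the $2^k$ dyadic intervals that partition $[0,2]$ the cells of level $k$.
Say that weights are $k$-balanced if, for each such cell, the arcs whose head has its coordinate $s$ in the cell weigh as much as those whose tail does.
The circulation is $k$-balanced for all $k$, and $(k+1)$-balanced weights are $k$-balanced.

Let $K:=\lfloor\log_2N\rfloor$.
For $k=K,K-1,\ldots,0$ in turn, consider the polytope of nonnegative $k$-balanced weights that are carried by the current support and give weight $1$ to each color.
It contains the current weights, and we replace them with one of its vertices.
The balance equations sum to zero, so the equality constraints have rank at most $N+2^k-1$.
Hence, after step $k$, at most $2^k-1$ colors are \emph{split}, meaning that they use more than one arc.
The other colors keep their arc from then on.
After step $0$, one arc of each color remains.

For a cell $C$ of level $k$, let $A_C$ and $B_C$ count the heads and the tails of the remaining arcs that lie in $C$.
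By the balance at step $k$, the difference $A_C-B_C$ is at most the sum of two terms, both involving only the colors split at step $k$.
The first is the number of their final heads in $C$, and the second is the weight of their tails in $C$ at step $k$.
Therefore
\[
\sum_C\max(A_C-B_C,0)\leq2(2^k-1).
\]
Now match as many heads to tails as possible within the cells of level $K$, then within those of level $K-1$, and so on.
Set $\s(n)=n'$ if the head of color $n$ is matched to the tail of color $n'$.
The sum above is the number of heads still unmatched after level $k$.
So at most $2^{k+1}-2$ of the distances $|s_n'-s_{\s(n)}|$ exceed $2^{1-k}$.
Given $j$, choose $k\in\{0,\ldots,K\}$ with $2^{k+1}\leq j+1<2^{k+2}$.
The $j$-th largest distance is then at most $2^{1-k}\leq8/j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\widehat P$ be the matrix of the permutation $\s$ of Lemma~\ref{lem:round}, and let $x$ be its state.
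Define
\[
e_n:=x_n-y_n,\qquad\xi_n:=f_n(y_n)-y_{\s(n)},\qquad\eta_n:=g_{\s(n)}(p'_{\s(n)})-p_n' .
\]
Rank the indices by decreasing $|s_n'-s_{\s(n)}|$.
If $n$ has rank $j$, then~\eqref{eq:arc} and~\eqref{eq:minty} give
\begin{equation}\label{eq:res}
|\xi_n|,\,|\eta_n|\leq\frac{\sqrt{68}}j+h\leq\frac9j .
\end{equation}
We have $|e_n|\leq1$ and $e_{\s(n)}=d_ne_n+\xi_n$, so that
\begin{equation}\label{eq:e}
\|e\|_2\leq\frac{\|\xi\|_2}{1-d}\leq\frac{11.6}{1-d}.
\end{equation}
From $H_n(y_n)=\lambda_n$ and $u_n=g_n(p_n')-d_np_n'$ we obtain, respectively,
\begin{align*}
\sum_nu_ny_n&=\Lambda+\sum_n\big(\psi(y_{\s(n)})-\psi(f_n(y_n))\big),\\
\sum_nu_ne_n&=\sum_ng_{\s(n)}(p'_{\s(n)})e_{\s(n)}-\sum_np_n'(e_{\s(n)}-\xi_n).
\end{align*}
Adding these equalities yields
\begin{equation}\label{eq:identity}
J(\widehat P)=\Lambda+\sum_n\big[\psi(y_{\s(n)})-\psi(f_n(y_n))+p_n'\xi_n\big]+\sum_n\eta_ne_{\s(n)} .
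\end{equation}
Apply~\eqref{eq:subgrad} at $(y_n',p_n')$ with $\tilde y=y_{\s(n)}$.
Since $y\mapsto\psi(y)-p_n'y$ is $1$-Lipschitz, each bracket in~\eqref{eq:identity} is at least $-N^{-2}-h$.
Their sum is thus at least $-1$.

In the last sum of~\eqref{eq:identity}, separate the ranks up to $j_0:=\lceil36/(1-d)^2\rceil\leq37/(1-d)^2$ from the others.
By~\eqref{eq:res},~\eqref{eq:e} and the Cauchy--Schwarz inequality,
\[
\sum_n|\eta_ne_{\s(n)}|\leq9(1+\ln j_0)+\frac9{\sqrt{j_0}}\cdot\frac{11.6}{1-d}
\leq41.5+18\ln\frac1{1-d}+17.4 .
\]
As $\Jsw\leq\Lambda$, the bound follows.
The construction requires solving~\eqref{eq:LP}, finding a unit circulation, and finding $K+1$ vertices of polytopes.
All these are linear programs of size polynomial in $M$ and in the input length.
\end{proof}

The dependence on $N$ in Theorem~\ref{thm:lp} cannot be improved by any power, unless $\mathrm P=\mathrm{NP}$.
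The proof is given in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, it is NP-hard to find $P\in\P$ with $J^*-J(P)\leq N^{-\varepsilon}\Omega$, even when $\dM=1/2$.
\end{theorem}

\subsection{Implementation remarks}

By~\eqref{eq:xp}, the vectors $x$ and $p$ are obtained by composing affine maps along each cycle of $\s$, in $O(N)$ arithmetic operations.
After one sort, the criterion~\eqref{eq:crit} is therefore checked in $O(N\log N)$ operations.
If a negative slope appears, Lemma~\ref{lem:swap} provides a strictly better permutation.
The grid in Theorem~\ref{thm:lp} was chosen to keep the proof short, and we make no claim about the practical efficiency of that construction.

\section{Application to algal production}\label{sec:algae}

\subsection{Biological dynamics and raceway model}

We use the model of~\cite[Section 3]{BLS}, numbering the layers from the bottom.
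Under a light intensity $I$, the inhibited fraction $C$ of the photosystems obeys $\dot C=-\alpha C+\beta$, and it lowers the growth rate by $\gamma C$.
Here
\[
\beta:=\frac{k_d\tau_H(\s_HI)^2}{\tau_H\s_HI+1},\qquad\alpha:=\beta+k_r,\qquad\gamma:=\frac{k_H\s_HI}{\tau_H\s_HI+1},
\]
and all parameters are positive.
Let $0<I_b<I_s$ be the intensities at the bottom and at the surface.
At relative height $z\in[0,1]$ the intensity is $I_b(I_s/I_b)^z$, and we view $\alpha,\beta,\gamma$ as functions of $z$.
For a lap duration $T$, set
\[
d:=e^{-\alpha T},\qquad V:=(1-d)\frac\beta\alpha,\qquad\Gamma:=-(1-d)\frac\gamma\alpha .
\]
The data $d_n,v_n,u_n$ are the values of $d,V,\Gamma$ at $z_n:=(n-\frac12)/N$.
The mean growth rate is $J(P)/(NT)$ plus a term independent of $P$.

The functions $\alpha$, $\beta/\alpha$ and $V$ have positive derivatives.
Moreover,
\[
\frac\gamma\alpha=\frac{k_H\s_HI}{k_d\tau_H(\s_HI)^2+k_r\tau_H\s_HI+k_r}
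\]
has a derivative of the sign of $I_*-I$, where $I_*:=\s_H^{-1}\sqrt{k_r/(k_d\tau_H)}$.

\subsection{Optimal mixing for many layers}

\begin{theorem}\label{thm:algae}
\begin{enumerate}
\item[(i)] If $I_b\geq I_*$, then $J(\I)=\Jsw$ for all $N$ and $T$.
\item[(ii)] If $I_*\notin[I_b,I_s]$, there is $T^*$ such that, for all $T\geq T^*$ and all $N$, the matrix $P_+$ is the only maximizer of $J$ and $J(P_+)=\Jsw$.
\item[(iii)] Fix $T$ such that $\Gamma$ is not monotone on $[0,1]$; this holds for all large $T$ if $I_b<I_*<I_s$.
There is $c>0$ such that $J^*-J(P_+)\geq cN$ for all large $N$, however ties are broken in $P_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both $\bar x=\beta/\alpha$ and $\bar p=-\gamma/\alpha$ increase with $z$, so Corollary~\ref{cor:id} applies.

(ii) As $T\to\infty$, we have $d\to0$ in $C^1([0,1])$, so $\Gamma$ is strictly monotone for large $T$.
Then $P_+$ sends the layer $z_n$ to $S(z_n)$, where $S(z)=z$ if $I_b>I_*$ and $S(z)=1-z$ if $I_s<I_*$.
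By~\eqref{eq:xp}, $x_n=X(z_n)$ and $p_n=Y(z_n)$, where
\[
X(z):=\frac{V(S(z))+d(S(z))V(z)}{1-d(z)d(S(z))},\qquad
Y(z):=\frac{\Gamma(z)+d(z)\Gamma(S(z))}{1-d(z)d(S(z))}.
\]
These functions do not depend on $N$.
They converge in $C^1$ to $(\beta/\alpha)\circ S$ and $-\gamma/\alpha$, whose derivatives do not vanish and have the same sign.
For large $T$, Cauchy's mean value theorem thus places $\kappa_\pm$ in a compact subset of $(0,\infty)$ that depends neither on $N$ nor on $T$.
Since $\dM\leq e^{-k_rT}$, Theorem~\ref{thm:main} applies with strict inequality once $T$ is large enough.

(iii) The assertion on large $T$ follows from $\Gamma\to-\gamma/\alpha$.
Set $f_z(x):=d(z)x+V(z)$ and $g_z(p):=d(z)p+\Gamma(z)$.
The formula
\[
1-f_z(x)=(1-x)e^{-\alpha T}+k_r\int_0^Te^{-\alpha t}\,\mathrm dt
\]
shows that $f_z(x)$ is strictly increasing in $z$ for $x\in[0,1]$.
Suppose, for a contradiction, that $J^*-J(P_+)=o(N)$ along a subsequence.

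\emph{Step 1: passage to the limit.}
The points $\omega_n:=(z_n,x_n,p_n)$ associated with $P_+$ lie in a fixed compact subset of $[0,1]^2\times(-\infty,0)$.
After a further extraction, the empirical measures of the pairs $(\omega_n,\omega_{\s(n)})$ converge weakly to a measure $\nu$.
Its two marginals are equal, and we denote their support by $\Sigma$.
Every $z\in[0,1]$ is the first coordinate of a point of $\Sigma$.

Let $S(z)$ now be the Lebesgue measure of $\{t\in[0,1]:\Gamma(t)\leq\Gamma(z)\}$.
Since $\Gamma$ is analytic and nonconstant, its distribution function is continuous, and is the uniform limit of the empirical distribution functions of $u$.
As $V$ increases, $u_{\s(n)}$ is the $n$-th smallest entry of $u$.
Hence $S$ is continuous and $\max_n|z_n-S(z_{\s(n)})|\to0$.
Every pair $((z,x,p),(z',x',p'))$ in the support of $\nu$ therefore satisfies
\begin{equation}\label{eq:limit}
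z=S(z'),\qquad x'=f_z(x),\qquad p=g_z(p').
\end{equation}
By compactness, each point of $\Sigma$ has a successor and a predecessor in $\Sigma$ in the sense of~\eqref{eq:limit}.
Iterating predecessors, we see that $(z,x,p)\in\Sigma$ implies $x=\lim_kf_{S(z)}\circ\cdots\circ f_{S^k(z)}(0)$.
In particular, $x$ is determined by $S(z)$.

\emph{Step 2: $(x-\tilde x)(p-\tilde p)\geq0$ for any two points of $\Sigma$.}
Otherwise there are $\eta,\theta>0$ and, for large $N$ in the subsequence, at least $\theta N$ disjoint pairs $(i,j)$ with $x_i-x_j\geq2\eta$ and $p_j-p_i\geq2\eta$.
By Lemma~\ref{lem:swap}, a transposition changes $(x,p)$ by at most $B$ in $\ell^1$ norm, with $B$ independent of $N$.
After fewer than $\theta\eta N/B$ transpositions, one of these pairs thus still has both differences at least $\eta$.
Transposing it increases $J$ by at least $\eta^2(1-e^{-k_rT})/2$.
Repeating this operation gains a fixed multiple of $N$, contrary to our assumption.

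Let $E$ be the set of values $x$ that occur in $\Sigma$ with two different values of $p$.
By Step 2, distinct elements of $E$ give disjoint open intervals of values of $p$.
So $E$ is countable.

\emph{Step 3: contradiction.}
Let $t_1<t_2$ satisfy $\Gamma(t_1)=\Gamma(t_2)$, and set $t_0:=S(t_1)=S(t_2)$.
By Step 1, $\Sigma$ contains points $(t_1,x,p_1)$ and $(t_2,x,p_2)$ with the same $x$.
Their successors satisfy $x_1'=f_{t_1}(x)<f_{t_2}(x)=x_2'$, so $p_1'\leq p_2'<0$ by Step 2.
Since $d(t_1)>d(t_2)>0$, we get
\[
p_1=\Gamma(t_1)+d(t_1)p_1'<\Gamma(t_2)+d(t_2)p_2'=p_2 .
\]
Their predecessors are $(t_0,x_0,g_{t_0}(p_1))$ and $(t_0,x_0,g_{t_0}(p_2))$, with the same $x_0$.
Thus $x$ and $x_0$ both belong to $E$.
The relation $f_{t_0}(x_0)=x$ determines $t_0$, so only countably many values of $t_0$ can occur.
But a continuous function that is not monotone takes every value of some nondegenerate interval at least twice, and distinct values of $\Gamma$ give distinct values of $t_0$.
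This is a contradiction.
\end{proof}

\begin{remark}
The parameters used in~\cite{BLS} are $k_r=6.8\cdot10^{-3}$, $k_d=2.99\cdot10^{-4}$, $\tau_H=0.25$ and $\s_H=0.047$, in the units of that paper.
They give $I_*\approx203$.
For $I_s=2000$, $I_b=100$ and $T=1000$, the matrix $P_+$ is found there to be optimal for $N\leq11$, and is expected to remain so for larger $N$.
At $I=100$, $200$ and $2000$, the ratio $\gamma/(k_H\alpha)$ lies in $(285,287)$, $(319,321)$ and $(113,115)$ respectively, while $d\leq e^{-6.8}<0.002$.
So $\Gamma$ is not monotone, and by Theorem~\ref{thm:algae}(iii) the loss of growth rate caused by $P_+$ does not tend to zero as $N\to\infty$.

In contrast, $\Omega\leq\max(\gamma/\alpha)$ and $1/(1-\dM)\leq1+1/(k_rT)$.
For all $N$, $T$, $I_b$ and $I_s$, the loss of growth rate caused by the matrix $\widehat P$ of Theorem~\ref{thm:lp} is thus at most
\[
\frac{\max(\gamma/\alpha)}{NT}\Big(60+18\ln\Big(1+\frac1{k_rT}\Big)\Big).
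\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Comparing the state of a permutation with its adjoint state gives an optimality criterion that contains the one of~\cite{BLS}, does not involve $N$, and has the best possible constant.
Without any criterion, a fixed permutation obtained by linear programming matches all time-varying strategies up to a normalized loss bounded independently of $N$.
In a raceway with long laps, the position of $I_*$ relative to the range of light decides whether sorting remains optimal for many layers, the cases $I_*\in\{I_b,I_s\}$ aside.

We do not know whether the logarithm in Theorem~\ref{thm:lp} is needed, nor whether its constant can be made arbitrarily small in polynomial time.
A numerical study of the construction on coarser grids also remains to be done.

\appendix

\section{Sharpness of the criterion}\label{app:sharp}

We prove Theorem~\ref{thm:compare}(ii).
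Let $C:=\sqrt2/(1-d)$, let $m>C^2$ be a large even integer, and set $N:=2m$, $R:=m+C+1$ and $\s(n):=N+1-n$.
For $1\leq i\leq m$, define
\[
x_i:=i-R,\qquad p_i:=\rho x_i,\qquad x_{\s(i)}=p_{\s(i)}:=R-di .
\]
For all $n$, set $v_n:=x_{\s(n)}-dx_n$ and $u_n:=p_n-dp_{\s(n)}$.
By~\eqref{eq:xp}, $x$ and $p$ are the state and the adjoint state of $\s$.
Both are strictly increasing in $n$.
Hence $v$ strictly decreases, $u$ strictly increases, and $\s$ corresponds to $P_+$.
Let $\psi(y):=\rho y^2/2$ for $y\leq0$ and $\psi(y):=y^2/2$ for $y\geq0$.
Then $p_n=\psi'(x_n)$, so $\kappa_-=\rho$, $\kappa_+=1$ and $H_n'(x_n)=0$.

Define $\hat x_n:=x_n-(-1)^n$ for $n\leq m$ and $\hat x_n:=x_n$ for $n>m$.
The numbers $f_n(\hat x_n)$ with $n>m$ are $x_1,\ldots,x_m$, and so they are a rearrangement of $\hat x_1,\ldots,\hat x_m$.
The numbers $f_n(\hat x_n)$ with $n\leq m$ are $R-dj$ for $j\in\{0,2,3,\ldots,m-1,m+1\}$.
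There is therefore $Q\in\P$, exchanging the two halves of $\{1,\ldots,N\}$, with $\|Q(d\hat x+v)-\hat x\|_2=\sqrt2\,d$.
This gives $\|x^Q-\hat x\|_2\leq C$.

By the choice of $R$, each $x_n^Q$ has the sign of $x_n$, and each $f_n(x_n^Q)$ has the sign of $f_n(x_n)$.
So $H_n$ is quadratic between $x_n$ and $x_n^Q$, and Lemma~\ref{lem:storage} yields
\begin{align*}
2\big(J(Q)-J(P_+)\big)&=(d^2-\rho)\sum_{n\leq m}(x_n^Q-x_n)^2-(1-\rho d^2)\sum_{n>m}(x_n^Q-x_n)^2\\
&\geq(d^2-\rho)(\sqrt m-C)^2-C^2 .
\end{align*}
This is positive for large $m$.
Finally, since $D=d\,\I$, adding constants to $u$ and $v$ only translates $p$ and $x$ and adds a constant to $J$.
We can thus make $u$ and $v$ positive. \qed

\section{Hardness of the optimization problem}\label{app:hard}

We prove Theorem~\ref{thm:hard}.
In Numerical Matching with Target Sums, one is given positive integers $a_i,b_i,c_i$ for $1\leq i\leq r$.
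The question is whether they can be arranged in $r$ disjoint triples $(a_i,b_j,c_k)$ with $a_i+b_j=c_k$.
This problem is strongly NP-complete~\cite[Problem SP17]{GJ}.
We may therefore assume that $r\geq2$ and that the largest integer $L$ of the instance is polynomially bounded in $r$.

Set $\theta:=1/(2rL)$ and let $N\geq2r$.
For the moment we allow $d_n=0$, which does not affect Lemma~\ref{lem:storage}.
We take $r$ resources of type A, $r$ of type B and $N-2r$ of type Z, with the following values of $(d_n,v_n,t_n)$:
\[
\text{A: }\big(0,\ \theta a_i,\ 1+\tfrac12\theta c_i\big),\qquad
\text{B: }\big(\tfrac12,\ 1+\tfrac12\theta b_i,\ 0\big),\qquad
\text{Z: }(0,-1,-1).
\]
Let $u_n:=(1-d_n^2)t_n-d_nv_n$.
Lemma~\ref{lem:storage} with $\psi(y)=y^2/2$ shows that
\[
J(P)=\text{const}-\tfrac12\mathcal E(P),\qquad\mathcal E(P):=\sum_n(1-d_n^2)(x_n^P-t_n)^2 .
\]
All states are at least $-1$, so $f_n(x_n)\geq0$ for the types A and B.
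If $\s$ sends one of these types to Z, then $\mathcal E(P)\geq1$.
If it sends an A to an A, then $\mathcal E(P)\geq9/16$.
In all other cases $\s$ exchanges the types A and B.
It then defines $r$ disjoint triples through the chains $\mathrm A_i\to\mathrm B_j\to\mathrm A_k$, every system of disjoint triples arises in this way, and
\[
\mathcal E(P)=\mathcal E_0+\frac{\theta^2}4\sum_{\text{triples}}(a_i+b_j-c_k)^2,\qquad\mathcal E_0:=\frac{3\theta^2}4\sum_ia_i^2 .
\]
Note that $\mathcal E_0+\theta^2/4<9/16$.
If the instance has a solution, it follows that every $P$ with $J^*-J(P)<\theta^2/8$ encodes one.

Now replace each $d_n=0$ with $N^{-2}$, keeping $u$ and $v$.
Every entry of every state changes by $O(N^{-2})$, so $J$ changes by $O(1/N)$ uniformly in $P$, and $\Omega=O(1)$.
The implied constants are absolute.
We can thus choose $N$, polynomial in $1/\theta$ for fixed $\varepsilon$, so that a loss at most $N^{-\varepsilon}\Omega$ in the modified problem implies a loss below $\theta^2/8$ in the original one.
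Checking whether the resulting permutation encodes a solution then decides the instance. \qed

\end{document}
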